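# THE PRICE OF COMPRESSION IN LOCALLY PRIVATE LATENT RELEASE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One way to train a generative model on sensitive data is to encode each record, clip the code, and release it with Gaussian noise. Short codes are usually preferred because they receive less noise in total. We determine how much data this compression costs, with lower bounds over all encoders and matching constructions.

Let $d$ be the latent dimension and $r\le1$ the ratio of clipping radius to noise level. Learning a distribution over $K$ modes to total variation $\alpha$ with one shared encoder takes $K^2\alpha^{-2}(\Theta(m)/r^2)^m$ releases, where $m$ is the least degree at which $d$ variables have $\Theta(K)$ monomials. The lower bound holds even if the encoder is randomized and built interactively. At a fixed privacy level, polynomial sample complexity is therefore possible exactly when $d\ge(\log K)^{1+\Omega(1)}$.

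We also prove a law that applies to every task: $N$ one-shot releases carry $O(r\sqrt{Nd})$ nats about the data distribution. For fixed $r$ this order is attained whenever $d\le N\le \mathrm{poly}(d)$. As a consequence, estimating a mean image of dimension $D$ takes order $D^2/d$ releases, for fixed privacy and accuracy and $D^{\Omega(1)}\le d\le D$.

## 1 INTRODUCTION

Patel et al. (2026) train a shared diffusion model on images that clients have clipped and perturbed once. PF-LDM (Anonymous, 2026) moves this release into the latent space of a fixed public autoencoder. Its motivation is that, at a fixed privacy level, the signal-to-noise ratio of a release is inversely proportional to its dimension. Its utility bound for a $K$-component latent Gaussian mixture grows as $K^4d^5$. Its experiments suggest that simple, discriminative latent distributions are best for collaboration.

These results take the latent distribution as given, so they do not identify the best encoder for a given kind of data. The utility bound also requires the mixture components to remain well separated after noising. At the privacy level of the experiments, any two latents are within two noise standard deviations of each other.

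The theory of local differential privacy does not fill this gap. Its optimal rates allow arbitrary mechanisms (Duchi et al., 2018), and its compression theorems shorten messages that are already private (Feldman & Talwar, 2021). Here compression comes first and the noise is prescribed. The question is: *how many privatized latents does learning require under the best encoder of a given dimension?*

**Our contributions.** We answer this question with upper and lower bounds, for protocols that use any number $M$ of encoders.

- **The Optimal Trade-off.** One release is worth $(\Theta(r^2)/m)^m/K$ clean samples for learning $K$ modes, where $m$ is an explicit function of $K$, $d$ and $M$ (Theorem 4.1). The lower bound allows records to be queried repeatedly, so it also covers local gradient perturbation. For smooth densities, it yields the transition from logarithmic to polynomial rates as $d$ grows (Corollary 4.4).
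- **A Square-Root Law.** Whatever the encoders and the server's model, one-shot releases carry $O(r\sqrt{NMd})$ nats about the data distribution (Theorem 4.2). The bound increases with $d$. Mean estimation attains it, and there the cost of compression is proportional to the compression ratio (Theorem 4.3).
- **Properties Beyond Dimension.** Codes with almost identical pairwise distances can differ superpolynomially in sample complexity. Randomized encoders can be exponentially better than deterministic ones (Section 5).

## 2 PRELIMINARIES

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $p(f)=\int f\,dp$. Logarithms are natural. The letters $c,C$ denote positive universal constants that may change between occurrences. All maps are measurable.

**Problem Setup.** Records $X_1,\dots,X_N$ are independent draws from an unknown law $p$. Record $i$ has an independent private seed $\omega_i$, and we put $W_i=(X_i,\omega_i)$. In Theorem 4.1 the learner also holds $n$ clean samples from $p$, as a PF-LDM client does. Elsewhere $n=0$.

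**Latent Releases.** We measure latents in units of the noise. An *encoder* is a map $\phi$ from pairs $w=(x,\omega)$ to the ball of radius $r$ in $\mathbb R^d$. It is *deterministic* if it ignores $\omega$. A release is

$$Y_i=\phi(W_i)+G_i,\qquad G_i\sim\mathcal N(0,I_d).\tag{1}$$

Clipping is part of $\phi$. In the notation of PF-LDM, $r=C_z/\sigma$. We assume $0<r\le1$.

**Definition 2.1 (Protocols).** Public randomness divides the records into $M$ cohorts. Each record in cohort $j$ is released by (1) with an encoder $\phi^j$. The protocol is

- *fixed* if all encoders are chosen in advance;
- *sequential* if $\phi^j$ may depend on the releases of earlier cohorts;
- *interactive* if the server requests one coordinate from one cohort at a time, choosing the cohort and the coordinate function from everything seen so far. Each completed encoder must map into the ball of radius $r$ in $\mathbb R^d$.

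The transcript $\mathcal T$ consists of the public randomness, the clean samples and the releases.

Each class contains the previous one. Within a public label class, PF-LDM is a fixed protocol with $M=1$. Running $T$ rounds of locally perturbed, clipped gradients of dimension $d_0$ is an interactive protocol with $d=Td_0$.

**The Critical Degree.** The number of nonconstant monomials of degree at most $m$ in $d$ variables is $P(d,m)=\binom{d+m}{m}-1$. For $K>0$, define

$$m(K)=\min\{m\ge1:\ M\,P(d,m)\ge K\}.\tag{2}$$

## 3 METHODOLOGY

At $r\le1$ the server cannot recover individual latents, but it can estimate their moments. A moment of degree $m$ costs roughly a factor $(m/r^2)^m$ in variance, and only $MP(d,m)$ moments have degree at most $m$. A good encoder therefore makes the unknown parameters recoverable from moments of the lowest possible degree.

**Encoding Modes.** Let $H_\beta$, $\beta\in\mathbb N^d$, be the orthonormal Hermite polynomials, and let $\Psi(u)=(H_\beta(u))_{1\le|\beta|\le m}$. Algorithm 1 selects codewords whose Hermite features are well conditioned. Lemma B.2 shows that the selection in line 2 is possible.

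> **Algorithm 1** Moment codebook for records in $[K]$
>
> **input** $K,d,M,r$, and $m$ with $MP(d,m)\ge16K$
>
> 1. Set $\sigma_0=r/(2\sqrt{d+2m})$ and $\rho=\sigma_0/\sqrt{1+\sigma_0^2}$. Let $\pi$ be the standard Gaussian conditioned on $\|u\|\le r/\sigma_0$, and let $\bar\Psi=\pi(\Psi)$.
> 2. Choose points $u_{x,j}$ in this ball so that the vectors $v_x=(\Psi(u_{x,j})-\bar\Psi)_{j\in[M]}$, $x\in[K]$, have Gram matrix $\succeq \frac{MP(d,m)}{10}I$. Let $v_x^*=(v^*_{x,j})_j$ be the dual basis of their span.
> 3. Assign each record a uniform public cohort $J$. A record equal to $x$ releases $Y=z_{x,J}+G$, where $z_{x,j}=\sigma_0u_{x,j}$.
> 4. Define $\psi_{x,j}(y)=M\big\langle v^*_{x,j},\ \big(\rho^{-|\beta|}H_\beta(y/\sqrt{1+\sigma_0^2})\big)_\beta-\bar\Psi\big\rangle$.
>
> **output** $\hat p(x)=N^{-1}\sum_i\psi_{x,J_i}(Y_i)$ for each $x\in[K]$

**Encoding Vectors.** For vector data, each record sends a random block of its coordinates together with the address of that block. The address passes through the noise too, so we encode it with Algorithm 1.

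> **Algorithm 2** Addressed release for records in $[-1,1]^D$
>
> **input** $D,M,r$, $d\ge2$, and $m$ with $MP(\lfloor d/2\rfloor,m)\ge64D$
>
> 1. Set $d_1=\lfloor d/2\rfloor$, $d_2=\min\{d_1,D\}$, $M'=\min\{M,\lceil D/d_2\rceil\}$ and $B=\lceil D/(M'd_2)\rceil$. Pad $x$ with zeros and split it into blocks $x^{j,l}\in\mathbb R^{d_2}$, for $j\in[M']$ and $l\in[B]$.
> 2. Obtain $(z_l,\psi_l)_{l\in[B]}$ from Algorithm 1 with one cohort, dimension $d_1$, radius $r/\sqrt2$ and degree $m-1$. If $B=1$, use $z_1=0$ and $\psi_1=1$ instead.
> 3. Assign each record a uniform public $J\in[M']$ and a uniform private $L\in[B]$. It releases $(Y',Y'')=(z_L,\ r x^{J,L}/\sqrt{2d_2})+G$.
>
> **output** for block $(j,l)$, the average over records of $r^{-1}M'B\sqrt{2d_2}\ \mathbf 1\{J=j\}\,\psi_l(Y')\,Y''$

## 4 MAIN RESULTS

### 4.1 Privacy Guarantees

Both algorithms use latents of norm at most $r$. Conditioning on the seeds and applying Theorem 4.1 of Anonymous (2026) gives $(\epsilon,\delta)$-local differential privacy with

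$$\epsilon=2r^2+r\sqrt{8\log(1/\delta)}.$$

Thus fixing $r$ fixes the privacy guarantee in every dimension. The PF-LDM setting $(\epsilon,\delta)=(10,10^{-5})$ corresponds to $r\approx0.88$.

### 4.2 Utility Guarantees

We first consider an arbitrary distribution on $K$ modes.

**Theorem 4.1 (Optimal trade-off).** *Let $K\ge2$, $m_-=m(K/6)$, $m_+=m(16K)$, and*

$$\mathcal E(\theta)=\min\left\{1,\ \sqrt{\frac{K}{n+N\theta/K}}\right\}.$$

*(a) Every interactive protocol and estimator satisfy*

$$\sup_{p\text{ on }[K]}\mathbb E\,\mathrm{TV}(\hat p,p)\ \ge\ c\,\mathcal E\big((Cr^2/m_-)^{m_-}\big).$$

*(b) Some fixed protocol with deterministic encoders, and some estimator, satisfy*

$$\sup_{p\text{ on }[K]}\mathbb E\,\mathrm{TV}(\hat p,p)\ \le\ C\,\mathcal E\big((cr^2/m_+)^{m_+}\big).$$

A client with $n\ge K$ clean samples therefore starts to benefit from collaboration at $N\approx nK(\Theta(m)/r^2)^m$. Table 1 evaluates the theorem for one shared encoder.

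Table 1: Optimal number of releases for error $\alpha\le c$, with $M=1$, $n=0$ and $K\to\infty$. The last three rows take $r$ fixed.

| Latent dimension | Releases necessary and sufficient |
|---|---|
| $d\ge16K$ | $\Theta\big(K^2/(\alpha^2r^2)\big)$ |
| $d=K^\gamma$, $\ \frac1m<\gamma<\frac1{m-1}$, $m\ge 2$ | $\Theta_\gamma\big(K^2/(\alpha^2r^{2m})\big)$ |
| $d=(\log K)^b$, $\ b>1$ | $K^{2+1/(b-1)+o(1)}/\alpha^2$ |
| $d=\Theta(\log K)$ | $K^{\Theta(\log\log K)}/\alpha^2$ |
| $d$ fixed | $\exp\big(\Theta(K^{1/d}\log K)\big)/\alpha^2$ |

The next result applies to any data space and any prior on $p$.

**Theorem 4.2 (Square-root law).** *Every sequential protocol satisfies*

$$I(p;\mathcal T)\le Cr\sqrt{NMd}.$$

*More generally, for every $m\ge1$,*

$$I(p;\mathcal T)\le CM\,P(d,m-1)\log(2+N)+\sqrt{NMd\,(Cr^2/m)^m}.$$

*Conversely, let $A\ge1$, $d\ge2$ and $Md\le N\le Md^A$. Then some data space, prior and fixed protocol give $I(p;\mathcal T)\ge c_{A,r}\sqrt{NMd}$, where $c_{A,r}>0$ depends only on $A$ and $r$.*

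Suppose a model class contains $e^H$ distributions, $H\ge2$, that are pairwise more than $2\alpha$ apart in some metric. By Fano's inequality, learning it to accuracy $\alpha$ with probability $2/3$ requires

$$N\ge \frac{cH^2}{Mdr^2}.$$

Estimating a mean image shows that this quadratic dependence is attained. For $p$ on $[-1,1]^D$ with mean $\mu$, write $\mathrm{MSE}=\sup_p\mathbb E\|\hat\mu-\mu\|^2/D$.

**Theorem 4.3 (Mean estimation).** *Let $m\ge1$.*

*(a) If $CmM\,P(d,m-1)\log(2D/r)\le D$, every sequential protocol and estimator satisfy*

$$\mathrm{MSE}\ge c\min\left\{1,\ \frac{D^2}{NMd}\Big(\frac{cm}{r^2}\Big)^m\right\}.$$

*(b) If $d\ge2$ and $MP(\lfloor d/2\rfloor,m)\ge64D$, Algorithm 2 satisfies*

$$\mathrm{MSE}\le\frac DN\max\left\{1,\frac D{Md}\right\}\Big(\frac{Cm}{r^2}\Big)^m.$$

Take $M=1$, fix $r$ and $\gamma>0$, and let $D^\gamma\le d\le D$. Apply (a) with $m=1$ and (b) with a bounded $m$. The optimal sample size for $\mathrm{MSE}\le\alpha^2\le c$ is then $\Theta(D^2/(d\alpha^2))$. This is the uncompressed sample size multiplied by the compression ratio $D/d$.

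Finally, let $\mathcal R$ be the minimax expected total variation error over densities on $[0,1]^\kappa$ with $|p(x)-p(x')|\le\|x-x'\|^s$, optimized over protocols.

**Corollary 4.4 (Smooth densities).** *Fix $\kappa$, $r$ and $s\in(0,1]$, and let $M=1$. For each of the three protocol classes, as $N\to\infty$,*

$$\mathcal R=\begin{cases}\Theta\big((\log\log N/\log N)^{sd/\kappa}\big), & d\text{ fixed},\\[2pt] N^{-s/(2s+2\kappa+\kappa/(b-1))+o(1)}, & d=\lceil(\log N)^b\rceil,\ b>1,\\[2pt] \Theta\big(N^{-s/(2s+2\kappa)}\big), & d\ge N^\gamma,\ \gamma>0.\end{cases}$$

A latent space of the intrinsic dimension $\kappa$ permits perfect reconstruction. Under privacy it permits only logarithmic rates, however the encoder is trained.

## 5 CONSEQUENCES FOR REPRESENTATION DESIGN

**When Compression Is Cheap.** At fixed $r$, compressing $K$ modes into $K^\gamma$ dimensions costs only a constant factor. Compressing an unstructured $D$-dimensional vector into $D^\gamma$ dimensions costs a factor $D^{1-\gamma}$. This gives a precise sense in which mixture structure favors latent collaboration.

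**Discriminability Is Not Sufficient.** In dimension $O(\log K)$, a random choice gives $K$ unit vectors whose pairwise distances are all within one percent of $\sqrt2$. Scaled by $r$, they separate every pair of modes essentially as well as the one-hot code $z_x=re_x$. At fixed $r$ and $\alpha$, averaging one-hot releases needs $O(K^2)$ records. By Table 1, the short code needs $K^{\Omega(\log\log K)}$.

**Randomized Encoders.** With deterministic encoders, a sequential protocol needs $N\ge e^{D/(2Md)}-1$ to reach $\mathrm{MSE}\le1/2$ (Appendix C). For fixed $r$ and $d\ge D^\gamma$, the randomized encoder of Algorithm 2 needs polynomially many records.

**Using Several Encoders.** Once $Md\ge16K$, the critical degree is one and the uncompressed rate for $K$ modes returns, even at $d=1$. A system that needs short latents can therefore avoid the penalty by publicly assigning different encoders to different records.

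## 6 DISCUSSION

For the tasks studied here, the statistical value of a private latent space is governed by how many low-degree moments it has and how strongly the data can move them. This describes the best encoder of each dimension. A particular pretrained autoencoder can still outperform raw pixels, and compression can still save computation.

The bounds have some slack. The constants in $(\Theta(m)/r^2)^m$ are not optimized. The degree thresholds are located up to a constant factor in $K$, and for means up to a factor two in $d$ and a factor $O(m\log(2D/r))$ in $D$. We do not treat growing $r$, interactive versions of Theorems 4.2 and 4.3, or the efficient training of optimal encoders.

## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been independently refereed.

## A RELATED WORKS

**Locally Private Estimation.** For unrestricted mechanisms with $\epsilon\le1$, learning $K$ probabilities takes $\Theta(K^2/(\alpha^2\epsilon^2))$ records (Duchi et al., 2018; Ye & Barg, 2018). The first row of Table 1 and the last line of Corollary 4.4 are Gaussian counterparts of known unrestricted rates. Barnes et al. (2020) prove interactive lower bounds using the van Trees inequality (Gill & Levit, 1995). Those bounds depend on the privacy level and do not detect the latent dimension. We apply the van Trees argument in a subspace chosen after the whole transcript is seen.

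**Privacy and Communication.** Private messages can be shortened at little cost (Chen et al., 2020; Feldman & Talwar, 2021; Liu et al., 2024). The closest predecessor of our question is Acharya & Sun (2019). They show that one bit suffices when users run different mechanisms, while a common mechanism without public randomness needs about $\log K$ bits. Acharya et al. (2020) hide perturbations from a small collection of channels, an idea we also use. In these models the sender designs the whole randomizer. Under (1), even $\Theta(\log K)$ real coordinates give superpolynomial sample complexity.

**Gaussian Noise and Moments.** That the first unmatched moment governs estimation in heavy Gaussian noise is well known (Wu & Yang, 2020; Bandeira et al., 2020; Doss et al., 2023). So are logarithmic deconvolution rates (Fan, 1991). Dufraiche et al. (2026) invert Gaussian smoothing to debias private learning. These works take the representation as given, whereas we optimize over it. Counting monomials produces a similar staircase in kernel regression (Ghorbani et al., 2021). The upper bound in Theorem 4.2 uses the covering method of Yang & Barron (1999), and related square-root bounds for mixtures appear in Li & Barron (1999).

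## B PROOF OF THEOREM 4.1

Throughout the proofs, $\tau_m=(C_0r^2/m)^m$ for a sufficiently large universal $C_0\ge1$.

We use two standard Gaussian facts (Janson, 1997). Mehler's formula states that $\mathbb E H_\beta(\rho u+\sqrt{1-\rho^2}\,G)=\rho^{|\beta|}H_\beta(u)$. Hypercontractivity gives $\|\psi\|_4\le3^{m/2}\|\psi\|_2$ for polynomials of degree at most $m$ under a Gaussian measure. We also use the following form of the Bourgain–Tzafriri theorem.

**Lemma B.1 (Restricted invertibility; Spielman & Srivastava, 2012).** *A nonzero real matrix $\Lambda$ with $T$ columns has $\lfloor\|\Lambda\|_F^2/(4\|\Lambda\|_{\rm op}^2)\rfloor$ columns whose Gram matrix is $\succeq\frac{\|\Lambda\|_F^2}{4T}I$.*

**Lemma B.2 (Codebook).** *The points in line 2 of Algorithm 1 exist, and for all $x,x'\in[K]$,*

$$\frac1M\sum_j\mathbb E\,\psi_{x,j}(z_{x',j}+G)=\mathbf 1\{x=x'\},\qquad \frac1M\sum_j\sup_{\|z\|\le r}\mathbb E\,\psi_{x,j}(z+G)^2\le\Big(\frac{Cm}{r^2}\Big)^m.\tag{3}$$

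*Proof.* Write $P=P(d,m)$.

**Step 1: The features survive clipping.** The Hermite recurrence gives $\mathbb E[\|G\|^2H_\beta(G)^2]=d+2|\beta|$. Let $\mathcal B=\{\|u\|^2\le4(d+2m)\}$, which is the ball in Algorithm 1. Markov's inequality gives $\mathbb E[H_\beta(G)^2\mathbf 1_{\mathcal B}(G)]\ge3/4$ for $|\beta|\le m$. Taking $\beta=0$ shows that $\Pr(G\in\mathcal B)\ge3/4$.

The entries of $\bar\Psi$ are nonconstant Hermite coefficients of $\mathbf 1_{\mathcal B}/\Pr(G\in\mathcal B)$. Bessel's inequality therefore gives $\|\bar\Psi\|^2\le1/3$. Hence the covariance $\Sigma$ of $\Psi$ under $\pi$ satisfies

$$\Sigma\preceq\tfrac43I,\qquad \operatorname{tr}\Sigma\ge\tfrac34P-\tfrac13\ge\tfrac5{12}P.$$

**Step 2: Selecting codewords.** Let $\Lambda$ have $T$ independent columns of the form $(\Psi(u_j)-\bar\Psi)_{j\in[M]}$, with $u_j\sim\pi$ independent. Each column has mean zero and covariance $I_M\otimes\Sigma$. By the law of large numbers, for large $T$ some realization satisfies

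$$\|\Lambda\|_F^2/T\ge\tfrac25MP,\qquad\|\Lambda\|_{\rm op}^2/T\le\tfrac32.$$

Lemma B.1 selects at least $\lfloor MP/15\rfloor\ge K$ columns with Gram matrix $\succeq(MP/10)I$. Keep $K$ of them. Their dual basis satisfies $\|v_x^*\|^2\le10/(MP)$.

**Step 3: Decoding.** Mehler's formula gives

$$\mathbb E\,\psi_{x,j}(\sigma_0u+G)=M\langle v^*_{x,j},\Psi(u)-\bar\Psi\rangle,$$

which proves the first part of (3). Under $\nu=\mathcal N(0,(1+\sigma_0^2)I)$, orthonormality gives

$$\|\psi_{x,j}\|_{L^2(\nu)}^2\le2M^2\rho^{-2m}\|v^*_{x,j}\|^2.$$

For $\|z\|\le r$, the density of $\mathcal N(z,I)$ relative to $\nu$ has squared $L^2(\nu)$ norm

$$\Big(\frac{1+\sigma_0^2}{\sqrt{1+2\sigma_0^2}}\Big)^d e^{\|z\|^2/(1+2\sigma_0^2)}\le e^{d\sigma_0^2+1}\le e^2.$$

Cauchy–Schwarz and hypercontractivity now give $\mathbb E\,\psi_{x,j}(z+G)^2\le e\,3^m\|\psi_{x,j}\|^2_{L^2(\nu)}$. The average over $j$ is at most $C3^m\rho^{-2m}/P$. Finally, $\rho^{-2}\le9(d+m)/r^2$ and $P\ge\frac12((d+m)/m)^m$, which proves the second part. □

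We state the lower bound in a form that also applies to densities.

**Lemma B.3 (Interactive lower bound).** *Let $p_0$ be a probability measure. Let $f_1,\dots,f_k$ have disjoint supports and satisfy*

$$|f_l|\le1,\qquad p_0(f_l)=0,\qquad c_0/k\le p_0(|f_l|)\le1/k.$$

*For $0<a\le1/2$ and $\xi\in[-1,1]^k$, put $p_\xi=(1+a\sum_l\xi_lf_l)\,p_0$. If*

$$MP(d,m-1)\le k/2\qquad\text{and}\qquad a^2(n+N\tau_m/k)\le k,$$

*then every interactive protocol and estimator have $\sup_\xi\mathbb E\,\mathrm{TV}(\hat p,p_\xi)\ge c\,c_0a$.*

*Proof.* Give the coordinates of $\xi$ independent priors with density $\cos^2(\pi t/2)$ on $[-1,1]$. In this proof $\pi$ is the usual constant. We regard each $p_\xi$ as a law of $w=(x,\omega)$ by adjoining the seed.

**Step 1: The posterior.** The transcript determines all completed encoders. For record $i$ in cohort $j$, let

$$S_i(w)=\langle\phi^j(w),Y_i\rangle,\qquad \ell_i(w)=\exp\big(S_i(w)-\tfrac12\|\phi^j(w)\|^2\big).$$

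Condition on the public randomness, the clean samples and $W_1,\dots,W_N$. Multiplying the successive conditional densities shows that the releases have density $\prod_i\ell_i(W_i)$ relative to standard Gaussian measure. Integrating over the independent $W_i$ gives $\prod_ip_\xi(\ell_i)$.

With clean samples $X'_1,\dots,X'_n$, the posterior density of $\xi$ is therefore

$$e^{-U(\xi)}\ \propto\ \prod_l\cos^2(\pi\xi_l/2)\ \prod_{i\le N}p_\xi(\ell_i)\ \prod_{i\le n}\Big(1+a\sum_l\xi_lf_l(X_i')\Big).\tag{4}$$

Every factor after the prior is a positive affine function of $\xi$.

**Step 2: A subspace determined by the transcript.** Let $\Pi$ be the orthogonal projection onto the vectors in $\mathbb R^k$ that are orthogonal to

$$\big(p_0(f_l\cdot q\circ\phi^j)\big)_{l\in[k]}\quad\text{for all }j\in[M]\text{ and all polynomials }q\text{ of degree below }m.$$

Constant polynomials impose no constraint. Hence $\operatorname{tr}\Pi\ge k-MP(d,m-1)\ge k/2$.

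Given $\mathcal T$, the matrix $\Pi$ is constant. The density (4) and its gradient vanish on the boundary of the cube. For any estimator $\hat\xi(\mathcal T)$, integration by parts gives

$$\mathbb E[\langle\xi-\hat\xi,\Pi\nabla U\rangle\mid\mathcal T]=\operatorname{tr}\Pi,\qquad \mathbb E[\|\Pi\nabla U\|^2\mid\mathcal T]=\mathbb E[\operatorname{tr}(\Pi\nabla^2U)\mid\mathcal T].$$

Averaging and applying Cauchy–Schwarz yields

$$\mathbb E\|\xi-\hat\xi\|^2\ \ge\ \frac{k^2/4}{\mathbb E\operatorname{tr}(\Pi\nabla^2U)}.\tag{5}$$

**Step 3: Only high degrees contribute.** The prior contributes to $\nabla^2U$ a positive diagonal matrix with expected trace $\pi^2k$. Each affine factor $F$ contributes $\|\Pi\nabla F\|^2/F^2$ to $\operatorname{tr}(\Pi\nabla^2U)$. For a clean sample this is at most $4a^2$.

For record $i$, expand $\exp(\zeta S_i(w)-\zeta^2\|\phi^j(w)\|^2/2)$ in powers of $\zeta$. The coefficient of $\zeta^t$ is a homogeneous polynomial of degree $t$ in $\phi^j(w)$. Let $R_i(w)$ be the sum of the coefficients with $t\ge m$. Then $\ell_i-R_i$ is a polynomial of degree below $m$ in $\phi^j$, so

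$$\Pi\nabla_\xi\,p_\xi(\ell_i)=a\,\Pi\big(p_0(f_lR_i)\big)_l.$$

By Cauchy–Schwarz and disjointness of the supports, $\sum_lp_0(f_lR_i)^2\le p_0(R_i^2)/k$. Also $p_\xi(\ell_i)\ge p_0(\ell_i)/2$. Record $i$ therefore contributes at most

$$\frac{4a^2}{k}\cdot\frac{p_0(R_i^2)}{p_0(\ell_i)^2}.\tag{6}$$

**Step 4: Bounding the remainder.** Fix $w$ and write

$$S_i(w)=\langle\phi^j(w),\phi^j(W_i)\rangle+\sum_{t\le d}\phi_t^j(w)G_{i,t}.$$

The first term is at most $r^2$ in absolute value. In the second, each coefficient is chosen before its Gaussian is drawn, and the squared coefficients sum to at most $r^2$. The exponential martingale gives

$$\mathbb E\,e^{\lambda S_i(w)}\le e^{|\lambda|r^2+\lambda^2r^2/2}\qquad(\lambda\in\mathbb R).$$

In particular, $\mathbb E\,\ell_i(w)^{-4}\le e^{14}$. Cauchy's coefficient estimate on the circle $|\zeta|=\varrho:=2\sqrt m/r\ge2$ gives

$$|R_i(w)|\le2\varrho^{-m}e^{\varrho|S_i(w)|+2m},\qquad\text{and so}\qquad\mathbb E R_i(w)^4\le32\,e^{48m}\Big(\frac{r^2}{4m}\Big)^{2m}.$$

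By Cauchy–Schwarz and Jensen's inequality,

$$\mathbb E\frac{p_0(R_i^2)}{p_0(\ell_i)^2}\le\big(\mathbb E\,p_0(R_i^4)\big)^{1/2}\big(\mathbb E\,p_0(\ell_i^{-4})\big)^{1/2}\le\tau_m.$$

**Step 5: Conclusion.** The denominator of (5) is at most $\pi^2k+4a^2(n+N\tau_m/k)\le14k$. Hence $\mathbb E\|\xi-\hat\xi\|^2\ge k/56$ for every $\hat\xi$.

Given $\hat p$, let $\hat\xi$ minimize $\mathrm{TV}(\hat p,p_{\hat\xi})$ over the cube. Then

$$2\,\mathrm{TV}(\hat p,p_\xi)\ge\mathrm{TV}(p_{\hat\xi},p_\xi)\ge\frac{c_0a}{2k}\|\xi-\hat\xi\|_1\ge\frac{c_0a}{4k}\|\xi-\hat\xi\|^2.$$

Taking expectations proves the lemma. □

*Proof of Theorem 4.1.* For (a), let $p_0$ be uniform on $[K]$, let $k=\lfloor K/2\rfloor\ge K/3$, and put $f_l=\mathbf 1_{\{2l\}}-\mathbf 1_{\{2l-1\}}$. We may take $c_0=2/3$. By (2), $MP(d,m_--1)\le K/6\le k/2$. Apply Lemma B.3 with

$$a=\min\Big\{\tfrac12,\ \sqrt{k/(n+N\tau_{m_-}/k)}\Big\}.$$

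For (b), run Algorithm 1 with $m=m_+$. By (3), each $\hat p(x)$ is unbiased with variance at most $(Cm/r^2)^m/N$. Hence

$$\mathbb E\|\hat p-p\|_1\le K\sqrt{(Cm/r^2)^m/N}.$$

Replacing $\hat p$ by a nearest probability vector in $\ell_1$ at most doubles the error. The empirical law of the clean samples has expected error at most $\sqrt{K/n}$. Use whichever estimator has the smaller bound. □

## C PROOF OF THEOREMS 4.2 AND 4.3

For a law $\nu$ on the ball of radius $r$, let $g_\nu=\nu*\mathcal N(0,I)$ and define the moment vector

$$\Phi(\nu)=\bigoplus_{t\ge1}\sqrt{2^t/t!}\int z^{\otimes t}\,d\nu(z).$$

The following comparison is a variant of one in Wu & Yang (2020).

**Lemma C.1.** $\mathrm{KL}(g_\nu\|g_{\nu'})\le e^{5/2}\|\Phi(\nu)-\Phi(\nu')\|^2$.

*Proof.* Let $\mu$ be the mean of $\nu'$, let $\Delta=\nu-\nu'$, and let $\varphi$ be the standard Gaussian density. Jensen's inequality gives $g_{\nu'}(y)\ge e^{-1/2}\varphi(y-\mu)$. Bounding KL by $\chi^2$ and integrating over $y$,

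$$\mathrm{KL}(g_\nu\|g_{\nu'})\le e^{1/2}\iint e^{\langle z-\mu,z'-\mu\rangle}\,d\Delta(z)\,d\Delta(z').$$

The kernel

$$e^{2\langle z,z'\rangle+2\|\mu\|^2}-e^{\langle z-\mu,z'-\mu\rangle}=e^{\langle z-\mu,z'-\mu\rangle}\big(e^{\langle z+\mu,z'+\mu\rangle}-1\big)$$

is a product of positive semidefinite kernels, and is therefore positive semidefinite. Since $\|\mu\|\le1$ and $\iint e^{2\langle z,z'\rangle}d\Delta\,d\Delta=\|\Phi(\nu)-\Phi(\nu')\|^2$, the claim follows. □

We use two results on Gaussian processes (Vershynin, 2018, Chapter 7). By Sudakov–Fernique, a centered Gaussian process with smaller increment variances has a smaller expected supremum. By Sudakov minoration, a set of Gaussian width $\mathsf w$ can be partitioned into at most $\exp(C\mathsf w^2/\varepsilon^2)$ sets of diameter at most $\varepsilon$.

**Lemma C.2.** *Let $p=(1-a)p_0+aq$, where $p_0$ is fixed, $q$ is random and $0<a\le1$. For every sequential protocol and $m\ge1$,*

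$$I(q;\mathcal T)\le CM\,P(d,m-1)\log(2+Na^2)+Ca\sqrt{NMd\,\tau_m}.$$

*Proof.* **Step 1: Covering the moment vectors.** Split $\Phi$ into its parts of degree below $m$ and at least $m$. The first part lies in a ball of radius $e$ in dimension $P(d,m-1)$. It is absent when $m=1$.

On the ball of radius $r$, we have $\|z^{\otimes t}-z'^{\otimes t}\|\le tr^{t-1}\|z-z'\|$. By Sudakov–Fernique, the set $\{z^{\otimes t}:\|z\|\le r\}$ has Gaussian width at most $tr^t\sqrt d$. Convex hulls have the same width. The set of all second parts therefore has width at most

$$\sqrt d\sum_{t\ge m}t\sqrt{(2r^2)^t/t!}\ \le\ \sqrt{d\,\tau_m}.$$

Consequently the latent laws can be partitioned into $Q$ cells, within which the two parts vary by at most $\varepsilon_1$ and $\varepsilon_2$, where

$$\log Q\le P(d,m-1)\log(1+C/\varepsilon_1)+Cd\,\tau_m/\varepsilon_2^2.$$

**Step 2: The chain rule.** Just before cohort $j$ responds, append to the transcript the cell containing the law of $\phi^j(W)$ under $q$. This can only increase the mutual information. The $M$ cell indices contribute at most $M\log Q$.

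Given the enlarged past, the releases of cohort $j$ are independent draws from a law determined by $q$. Two conditionally independent copies of $q$ give the same cell. By Lemma C.1 and linearity of $\Phi$, their release laws have KL divergence at most $Ca^2(\varepsilon_1^2+\varepsilon_2^2)$. Convexity of KL bounds the conditional information per record by the same quantity. Hence

$$I(q;\mathcal T)\le M\log Q+CNa^2(\varepsilon_1^2+\varepsilon_2^2).$$

Take $\varepsilon_1^2=1/(Na^2)$ and $\varepsilon_2^4=Md\,\tau_m/(Na^2)$, omitting the $\varepsilon_1$ terms when $m=1$. □

For $V$ uniform on $\{\pm1\}^D$, independence and Pinsker's inequality give

$$I(V;\mathcal T)\ge\sum_lI(V_l;\mathcal T)\ge\tfrac12\,\mathbb E\big\|\mathbb E[V\mid\mathcal T]\big\|^2.$$

Every estimator $\hat V$ therefore satisfies

$$\mathbb E\|\hat V-V\|^2/D\ \ge\ 1-2I(V;\mathcal T)/D.\tag{7}$$

*Proof of Theorem 4.3.* For (a), let $p$ put mass $a$ at $V$ and mass $1-a$ at the origin, with

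$$a^2=\min\{1,\ c_1D^2/(NMd\,\tau_m)\}.$$

For a small universal $c_1$, the second term in Lemma C.2 is at most $D/8$. The first term vanishes if $m=1$. If $m\ge2$, the hypothesis implies $m\le D$. Since $Na^2\le D^2(m/r^2)^m$, we get $\log(2+Na^2)\le Cm\log(2D/r)$. The hypothesis then makes the first term at most $D/8$ as well. The mean of $p$ is $aV$, so (7) gives $\mathrm{MSE}\ge a^2/2$.

For (b), first suppose $B\ge2$. Then $M'=M$, $d_2=d_1$ and $Md_1<D$. It follows that $m\ge2$ and $B\le2D/(Md_1)$. Every nonconstant monomial is a variable times a monomial of lower degree, so $P(d_1,m)\le2d_1P(d_1,m-1)$. Hence

$$P(d_1,m-1)\ge32D/(Md_1)\ge16B,$$

and Lemma B.2 supplies the address code. In this case $M'B^2d_2\le CD^2/(Md)$. If instead $B=1$, then $M'B^2d_2\le2D$.

Given the record, $J$ and $L$, the vectors $Y'$ and $Y''$ are independent. By (3), the statistic averaged in Algorithm 2 has mean $x^{j,l}$ given the record $x$. Each coordinate of $Y''$ has second moment at most $2$. Each coordinate of the statistic therefore has second moment at most

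$$\frac{4M'B^2d_2}{r^2}\Big(\frac{Cm}{r^2}\Big)^{m-1}.$$

Averaging over the $N$ records proves (b). □

*Proof of Theorem 4.2.* The upper bounds are Lemma C.2 with $a=1$.

For the converse, put $m=\lceil(A+1)/2\rceil$ and $D=\lfloor c'\sqrt{NMd}\rfloor$, where $c'>0$ is small in terms of $A$ and $r$. If $D=0$, then $\sqrt{NMd}<1/c'$, and one release of a random sign encoded as $\pm re_1$ suffices.

Otherwise, $D\le c'Md^m$ and $P(\lfloor d/2\rfloor,m)\ge c_md^m$ for some $c_m>0$, so Theorem 4.3(b) applies. Because $N\ge Md$, it gives $\mathrm{MSE}\le c'(Cm/r^2)^m\le1/2$. Let $p$ be the point mass at $V$. Then (7) gives $I(p;\mathcal T)\ge D/4$. □

**Deterministic encoders.** Again let $p$ be the point mass at $V$. With a deterministic encoder, each cohort releases at most $N$ noisy copies of a single vector of norm at most one. By the capacity formula for the Gaussian channel, it contributes at most $\frac d2\log(1+N)$ nats. By (7), $\mathrm{MSE}\le1/2$ forces $\frac{Md}2\log(1+N)\ge D/4$, as claimed in Section 5.

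## D PROOF OF TABLE 1 AND COROLLARY 4.4

Let $M=1$. We have

$$\Big(\frac{d+m}m\Big)^m\le\binom{d+m}m\le\Big(\frac{e(d+m)}m\Big)^m,$$

and the same bounds hold with $d$ and $m$ exchanged. They give the following values of $m(K)$, which are unchanged when its argument is multiplied by a constant.

- If $d=K^\gamma$ and $1/\gamma$ is not an integer, then $m(K)=\lceil1/\gamma\rceil$ for large $K$.
- If $d=\Theta((\log K)^b)$ with $b>1$, then $m(K)\sim\frac{\log K}{(b-1)\log\log K}$. For fixed $r$, this gives $(\Theta(m)/r^2)^m=K^{1/(b-1)+o(1)}$.
- If $d=\Theta(\log K)$, then $m(K)=\Theta(\log K)$.
- If $d$ is fixed, then $m(K)=\Theta(K^{1/d})$.

When $d\ge16K$, we have $m_-=m_+=1$. Substituting these values in Theorem 4.1 proves Table 1.

*Proof of Corollary 4.4.* Constants may now depend on the fixed parameters. Divide $[0,1]^\kappa$ into $k$ congruent cubes.

For the upper bound, apply Algorithm 1 to the index of the cube containing the record. The histogram has approximation error $O(k^{-s/\kappa})$.

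For the lower bound, let $p_0$ be uniform. Let the $f_l$ be rescaled copies, one per cube, of a fixed nonzero smooth function with mean zero, bounded by one and supported inside the unit cube. The laws $p_\xi$ satisfy the smoothness condition when $a\le ck^{-s/\kappa}$, so Lemma B.3 applies.

With $m_-=m(k/2)$ and $m_+=m(16k)$, we obtain

$$c\min\Big\{k^{-s/\kappa},\ \frac{k}{\sqrt{N\tau_{m_-}}}\Big\}\ \le\ \mathcal R\ \le\ C\Big(k^{-s/\kappa}+k\sqrt{\frac{(Cm_+/r^2)^{m_+}}N}\Big).$$

*Fixed $d$.* Take $k\asymp(t\log N/\log\log N)^d$. A small constant $t$ gives $(Cm_+/r^2)^{m_+}\le\sqrt N$, which proves the upper bound. A large constant $t$ gives $\tau_{m_-}\le1/N$, which proves the lower bound.

*Polylogarithmic $d$.* Take $k\asymp N^u$ with $1/u=2s/\kappa+2+1/(b-1)$. All four terms then equal $N^{-su/\kappa+o(1)}$.

*Polynomial $d$.* Take $k\asymp N^{\kappa/(2s+2\kappa)}$. Both critical degrees are bounded, so all four terms have order $N^{-s/(2s+2\kappa)}$. □
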